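# Connectivity determines the zero patterns of shape interaction matrices, up to a vanishing fraction of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape interaction matrix of generic data can vanish at pairs of points from the same subspace. This paper asks which zero patterns can occur. For $N$ generic points of a $d$-dimensional subspace, the graph of the nonzero entries must be $\max\{d,N-d\}$-connected. It is proved that this condition is asymptotically sufficient, for every graph and every ratio $d/N$. Any graph that satisfies it is the graph of such a matrix once $o(N)$ of its vertices are joined to all the others. If the connectivity exceeds the bound by $\varepsilon N$, then $C(\varepsilon)\log N$ such vertices suffice, and they may be chosen arbitrarily. These results give an asymptotically sharp Parseval frame version of the Lovász–Saks–Schrijver theorem on orthogonal representations. The proof combines a deformation argument for projections with a theorem that divides the connectivity of a dense graph proportionally among parts of logarithmic size.

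*Keywords:* Subspace segmentation; Similarity matrix; Shape interaction matrix; Parseval frame; Orthogonal representation; Vertex connectivity

## 1. Introduction

This paper studies the zero entries of the shape interaction matrix. Let the columns of $\mathbf W=[w_1\cdots w_N]$ lie in a union of independent subspaces of $\mathbb R^D$, and let $\mathbf W=U\Sigma V^T$ be a skinny singular value decomposition. The shape interaction matrix $\mathrm{SIM}(\mathbf W)=VV^T$ was introduced for motion segmentation by Costeira and Kanade [2]. It is also the solution of the noiseless low-rank representation problem [3,4]. It vanishes at pairs of points from different subspaces. To use it for clustering, one also needs to know

1) how many entries can vanish at pairs from the same subspace,
2) how these zeros can be arranged,
3) how much further processing removes them.

Such questions are known in subspace clustering as the graph connectivity problem [5]. Aldroubi, Sekmen, Koku and Cakmak [1] showed that zeros within a subspace do occur for generic data. They proved that the graph of each subspace remains connected, with diameter at most the dimension of the subspace.

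For arbitrary Gram matrices, the patterns were determined by Lovász, Saks and Schrijver [6]; see also [7]. A graph on $N>d$ vertices can be represented by vectors in general position in $\mathbb R^d$, with nonadjacent vertices receiving orthogonal vectors, exactly when it is $(N-d)$-connected. Their construction chooses the vectors one at a time. A shape interaction matrix, however, is the Gram matrix of a Parseval frame. This adds $d(d+1)/2$ equations, each involving all the vectors.

Graphs of Parseval frames have been studied as tight frame graphs [8] and as graphs that admit two distinct eigenvalues [9,10]. The sufficient conditions in that literature concern special families, such as joins of connected graphs of equal order [11] or graphs with fewer than $\lfloor N/2\rfloor$ missing edges [12]. They do not address general position. The results below apply to arbitrary graphs, and allow almost half of all entries to vanish.

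### 1.1. Paper contributions

Write $\kappa(G)$ for the vertex connectivity of $G$, and call a vertex *dominating* if it is adjacent to all the others. The graph of $N$ generic points in dimension $d$ necessarily has $\kappa(G)\ge\max\{d,N-d\}$ (Proposition 1). The contributions concern the converse.

- If $\kappa(G)\ge\max\{d,N-d\}+\varepsilon N$ and $G$ has at least $C(\varepsilon)\log N$ dominating vertices, then $G$ is the graph of the shape interaction matrix of $N$ generic points in $\mathbb R^d$ (Theorem 3).
- The necessary condition alone suffices once $o(N)$ vertices are made dominating, uniformly in $G$ and $d$ (Theorem 4).
- For $N-\kappa(G)+\varepsilon N\le d\le N$, the least number of vectors that must be added to a suitable representation of $G$ to obtain a Parseval frame in general position is $\max\{d-\kappa(G),0\}+o(N)$ (Corollary 2). The usual completion to a tight frame adds $d-1$ vectors.
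- Every sufficiently large graph has a partition into parts of size $O_\varepsilon(\log N)$, each of which keeps its proportional share of the connectivity up to an $\varepsilon$ fraction of its size (Theorem 6).

Connectivity does not give an exact characterization (Example 1). We do not know whether the dominating vertices in Theorem 3 can be dropped.

## 2. Preliminaries

For independent subspaces, the shape interaction matrix is block diagonal up to a permutation, and its blocks are the shape interaction matrices of the individual clusters [1, Claim 1]. It is therefore enough to consider one subspace.

**Definition 1** *(Generic data).* A family of $N>d\ge1$ vectors in a $d$-dimensional subspace is *generic* if any $d$ of them are linearly independent.

**Definition 2** *(Generic projection).* A real $N\times N$ orthogonal projection of rank $d$, with $0<d<N$, is *generic* if all its $d\times d$ principal minors are nonzero.

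These minors of $VV^T$ are the squares of the maximal minors of $V$. Hence the shape interaction matrices of generic data are exactly the generic projections. Given such a projection $VV^T$, one may take $\mathbf W=V^T$.

**Definition 3** *(Realizable graph).* The *graph* of a symmetric matrix $P$ joins distinct indices $i,j$ when $P_{ij}\ne0$. A graph is *$d$-realizable* if it is the graph of a generic projection of rank $d$.

**Definition 4** *(Split set).* A set of vertices is *split* if it induces a disconnected subgraph. For a graph on $N$ vertices, put $\beta(G)=N-\kappa(G)$.

Thus $\beta(G)$ is the largest size of a split set, except that $\beta(G)=1$ for a complete graph. Dominating vertices belong to no split set. We write $\nu(j)$ for the set of vertices other than $j$ that are not adjacent to $j$. If $\nu(j)$ is nonempty, then $\nu(j)\cup\{j\}$ is split.

Two results from graph theory will be used. An edge of an $\ell$-connected graph is *critical* if its deletion destroys $\ell$-connectivity.

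**Theorem 1** *(Mader [13]).* *In an $\ell$-connected graph, $\ell\ge2$, every cycle of critical edges contains a vertex of degree $\ell$.*

A pair $(X,Y)$ of disjoint vertex sets is *$\delta$-regular* if its edge density differs by less than $\delta$ from that of $(X',Y')$ whenever $X'\subseteq X$, $Y'\subseteq Y$, $|X'|>\delta|X|$ and $|Y'|>\delta|Y|$.

**Theorem 2** *(Szemerédi's regularity lemma, degree form [14]).* *For $0<\delta\le1/2$ there is $M$ such that every graph $G$ on $N$ vertices has a spanning subgraph $G'$ and a vertex partition $X_0,X_1,\dots,X_m$, $m\le M$, with the following properties.*

- *$|X_0|\le\delta N$, and $X_1,\dots,X_m$ have equal size and contain no edge of $G'$.*
- *$\deg_{G'}(v)>\deg_G(v)-3\delta N$ for every vertex $v$.*
- *In $G'$, each pair $(X_i,X_j)$, $1\le i<j\le m$, is $\delta$-regular with density $0$ or greater than $2\delta$.*

## 3. Main results

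We begin with the necessary condition. It is the easy direction of [6], applied to both $P$ and $I-P$.

**Proposition 1.** *If a graph $G$ on $N$ vertices is $d$-realizable, then $\kappa(G)\ge\max\{d,N-d\}$. Equivalently, $\beta(G)\le\min\{d,N-d\}$.*

**Proof.** Let $P=VV^T$ realize $G$. A split set with more than $d$ vertices contains disjoint nonempty sets $A,B$, with no edge between them, such that $|A|+|B|=d+1$. The columns of $P$ indexed by $A$ are independent, and so are those indexed by $B$. The two families are orthogonal because $P^TP=P$. This contradicts $\operatorname{rank}P=d$, so $\beta(G)\le d$.

Complete $V$ to an orthogonal matrix $[V\ V']$. Complementary minors of an orthogonal matrix agree up to sign. Hence $I-P=V'V'^T$ is a generic projection of rank $N-d$ with the same graph, and $\beta(G)\le N-d$. □

The next two theorems show that this bound is the asymptotic threshold.

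**Theorem 3.** *For every $\varepsilon>0$ there is $C$ with the following property. If a graph $G$ on $N\ge2$ vertices has at least $C\log N$ dominating vertices and*
$$\kappa(G)\ge\max\{d,N-d\}+\varepsilon N,\tag{3.1}$$
*then $G$ is $d$-realizable.*

Adding edges does not reduce connectivity. Thus any graph satisfying (3.1) can be prescribed as the pattern outside an arbitrary set of $\lceil C\log N\rceil$ rows and the corresponding columns.

**Theorem 4.** *For every $\eta>0$ there is $N_0$ with the following property. If $G$ has $N\ge N_0$ vertices and $\kappa(G)\ge\max\{d,N-d\}$, then $G$ becomes $d$-realizable when a suitable set of at most $\eta N$ vertices is made dominating.*

Both proofs rest on the following two theorems, which are proved in Sections 3.1 and 3.2.

**Theorem 5.** *Let $a\ge2$ and $k\ge1$ be integers. Suppose that the $N$ vertices of $G$ are partitioned into sets $R,\Pi_1,\dots,\Pi_k$ such that*

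1) *$R$ consists of at least $4a+3$ dominating vertices,*
2) *$|\Pi_i|\ge2a$ for each $i$,*
3) *every split set has at most $a$ vertices in each $\Pi_i$.*

*Then $G$ is $d$-realizable for every integer $d$ with $ka\le d\le N-ka$.*

**Theorem 6.** *For every $\varepsilon>0$ there is $C_1$ with the following property. For every graph $G$ on $N\ge2$ vertices and every positive integer $k\le N/(C_1\log N)$, there is a vertex partition $\Pi_1,\dots,\Pi_k$ such that*
$$\Big||\Pi_i|-\frac Nk\Big|\le\frac{\varepsilon N}{k},\qquad |K\cap\Pi_i|\le\frac{\beta(G)+\varepsilon N}{k}$$
*for every $i$ and every split set $K$.*

**Proof of Theorem 3.** Let $C_1\ge8/\varepsilon$ be a constant for which Theorem 6 holds with $\varepsilon/4$. Put $t=\lceil4C_1\log N\rceil+3$. The hypothesis implies $N\ge C\log N$. By choosing $C$ large, we may therefore assume that $N$ is large and that $t\le\min\{\varepsilon N,C\log N\}$.

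Let $R$ consist of $t$ dominating vertices, and put $n=N-t$ and $\beta=\beta(G)=\beta(G-R)$. By (3.1),
$$\beta\le N/2-\varepsilon N\le(1-\varepsilon)n/2.$$
Apply Theorem 6 to $G-R$ with $k=\lfloor n/(C_1\log n)\rfloor$, and set $a=\lfloor(\beta+\varepsilon n/4)/k\rfloor$. Since $C_1\log n\le n/k\le2C_1\log n$, we have
$$a\ge2,\qquad 2a\le(1-\varepsilon/2)\,n/k\le|\Pi_i|,\qquad 4a+3\le t.$$
Also $ka\le\beta+\varepsilon N\le\min\{d,N-d\}$. Theorem 5 now applies. □

**Proof of Theorem 4.** Assume $\eta\le1/2$ and put $m=\min\{d,N-d\}$, so that $\beta(G)\le m$. When a set $S$ is made dominating, the split sets that remain are those disjoint from $S$.

If $m=1$, then $G$ is complete. It is realized by the projection onto the all-ones vector or onto its orthogonal complement.

If $2\le m\le\eta N/5$, make any $4m+3$ vertices dominating and apply Theorem 5 with $k=1$ and $a=m$.

If $m>\eta N/5$, apply Theorem 6 with $k=\lceil2/\eta\rceil$ and $\varepsilon=\eta/(10k)$, and make $\Pi_1$ dominating. Its size lies between $N/(2k)$ and $\eta N$. Every remaining split set has size at most
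$$(1-1/k)(m+\varepsilon N)\le m-\varepsilon N.$$
Theorem 3 applies for large $N$. □

**Example 1.** The wheel formed by a 5-cycle and one dominating vertex is 3-connected, but it is not 3-realizable. Otherwise, deleting the row and column of the hub would give a $5\times5$ matrix whose graph is a cycle and whose extreme eigenvalues, $0$ and $1$, are both multiple. Since the cycle is odd, conjugation by a diagonal sign matrix gives all its edge entries the same sign. By the Perron–Frobenius theorem, one of the extreme eigenvalues is then simple.

### 3.1. Realization via balanced partitions

This section proves Theorem 5. We build an irreducible family of projections with the required zeros by adding one vertex at a time, each with eigenvalue $0$ or $1$. The main point is that the family does not depend on the order of the vertices or on the eigenvalues assigned to them. Comparing orders along edges is an idea from [6], expressed through irreducibility in [7].

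For a set $\Omega$ of vertices, let $\mathcal G(\Omega,e)$ be the set of complex symmetric idempotent matrices of rank $e$ indexed by $\Omega$. It is a single orbit of the complex special orthogonal group, and so is a smooth irreducible variety. Define
$$\mathcal P(\Omega,e)=\{P\in\mathcal G(\Omega,e):P_{ij}=0\text{ for all distinct nonadjacent }i,j\}.$$

Call $P\in\mathcal P(\Omega,e)$ *regular* if the differentials of these equations, one for each nonadjacent pair, are independent on the tangent space of $\mathcal G(\Omega,e)$. This is the strong spectral property of [10], taken relative to $G$. Regularity is a Zariski open condition, and the implicit function theorem gives two facts.

- A regular point lies on exactly one irreducible component. Any irreducible subset of $\mathcal P(\Omega,e)$ through that point is contained in that component.
- If a component contains a real regular point, then its real points are Zariski dense in it.

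The first lemma is a direct sum criterion in the spirit of the augmentation lemma of [15].

**Lemma 1.** *Let $Q\in\mathcal P(\Omega,e)$ be regular. Let $X$ be a set of vertices outside $\Omega$, with labels $\sigma_j\in\{0,1\}$ such that nonadjacent vertices of $X$ have different labels. Suppose that, for each $j\in X$, the columns of $Q-\sigma_jI$ indexed by $\nu(j)\cap\Omega$ are independent. Then $Q\oplus\operatorname{diag}(\sigma_j)_{j\in X}$ is regular.*

**Proof.** The tangent space at $P$ consists of the matrices $JP-PJ$ with $J$ skew-symmetric. For symmetric $Y$,
$$\operatorname{tr}\big(Y(JP-PJ)\big)=\operatorname{tr}\big(J(PY-YP)\big),$$
and $PY-YP$ is skew-symmetric. So $P$ is regular exactly when no nonzero symmetric $Y$, supported on pairs of distinct nonadjacent vertices, commutes with $P$.

Suppose that a symmetric $Y$ with this support commutes with the direct sum. Its $\Omega\times\Omega$ block commutes with $Q$ and therefore vanishes. For $j\in X$, the $\Omega$-part $y$ of column $j$ is supported on $\nu(j)$ and satisfies $(Q-\sigma_jI)y=0$, so $y=0$. Finally, $(\sigma_i-\sigma_j)Y_{ij}=0$ for $i,j\in X$. Hence $Y=0$. □

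Now fix a partition as in Theorem 5 and put $\Pi=\Pi_1\cup\dots\cup\Pi_k$. Call a subset of $\Pi$ *thin* if it has at most $a$ vertices in each part. Condition 3) has two consequences.

- Each $\nu(j)$ is thin.
- If $Y\subseteq\Pi_i$ and $|Y|>a$, then $G[Y]$ is connected and every vertex of $G$ has a neighbor in $Y$.

For $U\subseteq\Pi$ and an integer $e$, define
$$r(U)=\sum_{i=1}^k\min\{|U\cap\Pi_i|,a\},\qquad s_1=e-r(U),\qquad s_0=|U|+|R|-e-r(U).$$
A part $\Pi_i$ is *broken* if $U$ contains some but not all of its vertices. The pair $(U,e)$ is *admissible* if $s_0,s_1\ge0$ and at most four parts are broken. We have
$$s_0+s_1=|R|+\sum_{i=1}^k\big(|U\cap\Pi_i|-2\min\{|U\cap\Pi_i|,a\}\big).\tag{3.2}$$
A broken part contributes at least $-a$ to the sum, and any other part contributes at least $0$. Thus $s_0+s_1\ge3$ for every admissible pair.

A *move* $(j,\sigma)$, where $j\in U$ and $\sigma\in\{0,1\}$, replaces an admissible pair $(U,e)$ by $(U\setminus\{j\},e-\sigma)$. It is *legal* if the result is admissible. A vertex $j\in U\cap\Pi_i$ is *light* if $|U\cap\Pi_i|\le a$, and *heavy* otherwise.

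A move at a heavy vertex lowers $s_\sigma$ by one and leaves $s_{1-\sigma}$ unchanged. A move at a light vertex lowers neither and breaks no new part. Moves at light vertices are therefore always legal.

**Lemma 2.** *One can assign to each admissible pair an irreducible component $Z(U,e)$ of $\mathcal P(U\cup R,e)$ so that the following hold.*

*(A) $Z(U,e)$ contains a real regular point.*

*(B) $Z(U\setminus\{j\},e-\sigma)\oplus[\sigma]\subseteq Z(U,e)$ for every legal move $(j,\sigma)$.*

*(C) For every thin $A\subseteq U$, the columns of $P$ indexed by $A$ are independent at a general point $P\in Z(U,e)$. The same holds for $I-P$.*

*(D) If $U\ne\emptyset$, no entry corresponding to an edge of $G[U\cup R]$ vanishes identically on $Z(U,e)$.*

**Proof.** Put $Z(\emptyset,e)=\mathcal G(R,e)$, and proceed by induction on $|U|$.

Let $(j,\sigma)$ be a legal move from $(U,e)$. By (A), (C) and Lemma 1, the matrix $Q\oplus[\sigma]$ is regular for general $Q\in Z(U\setminus\{j\},e-\sigma)$, and $Q$ can be chosen real. Hence $Z(U\setminus\{j\},e-\sigma)\oplus[\sigma]$ lies in a unique component $Z_{j,\sigma}$, which contains a real regular point.

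Call two legal moves $(i,\sigma)$ and $(j,\tau)$, with $i\ne j$, *linked* if

- $(U\setminus\{i,j\},e-\sigma-\tau)$ is admissible, and
- either $\sigma\ne\tau$ or $i$ is adjacent to $j$.

For linked moves, take a general $Q\in Z(U\setminus\{i,j\},e-\sigma-\tau)$. The point $Q\oplus[\sigma]\oplus[\tau]$ is regular by Lemma 1. By (B) for the smaller pairs, it lies in both $Z_{i,\sigma}$ and $Z_{j,\tau}$. Thus linked moves give the same component.

We claim that legal moves exist and that they all give the same component.

*Case 1: there are at least three light vertices.* A light vertex stays light after any other move. So a move $(i,\sigma)$ at a light vertex is linked to every legal move $(j,1-\sigma)$ with $j\ne i$. For three light vertices $u,v,w$, consecutive moves in the list
$$(u,0),\ (v,1),\ (w,0),\ (u,1),\ (v,0),\ (w,1)$$
are linked. Every other legal move is linked to one of these six.

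*Case 2: there are at most two light vertices, and there is a heavy vertex.* Choose a part for which $Y=U\cap\Pi_i$ has more than $a$ vertices, taking a broken part if possible. By (3.2), we can choose $\sigma$ with $s_\sigma\ge2$.

For each $y\in Y$, the move $(y,\sigma)$ is legal, and it remains legal after any legal move at another vertex. Indeed, a move lowers $s_\sigma$ by at most one. If the chosen part is broken, deleting $y$ breaks no new part. If it is not broken, then every broken part contains a light vertex. At most two parts are then broken, and two moves leave at most four.

Consequently $(y,\sigma)$ is linked to every legal move at a neighbor of $y$. Since $G[Y]$ is connected and every vertex has a neighbor in $Y$, the claim follows.

*Case 3: $U$ consists of one or two light vertices.* If $G[U\cup R]$ is complete, then $\mathcal P(U\cup R,e)$ is irreducible and there is nothing to prove. Otherwise $U=\{i,j\}$ is a nonadjacent pair and $2\le e\le|R|$.

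Choose $z\in R$ and a real projection $Q$ of rank $e-1$ on $(R\setminus\{z\})\cup\{j\}$ with $0<Q_{jj}<1$. The irreducible curve $Q\oplus\mathcal G(\{i,z\},1)$ lies in $\mathcal P(U\cup R,e)$. Its two points with diagonal second block are regular by Lemma 1. One lies in $Z_{i,0}$ and the other in $Z_{i,1}$, because $G[R\cup\{j\}]$ is complete. Hence $Z_{i,0}=Z_{i,1}$. Each move $(j,\tau)$ is linked to $(i,1-\tau)$, which proves the claim.

Define $Z(U,e)$ to be the common component. Then (A) and (B) hold.

For (C), independence is an open condition, so it is enough to find one suitable point for each assertion. Suppose that $U$ has a light vertex $j$. The move $(j,1)$ and the induction hypothesis for $A\setminus\{j\}$ give a point $P=Q\oplus[1]$ whose columns indexed by $A$ are independent. The move $(j,0)$ does the same for $I-P$. If there is no light vertex, take $Y$ and $\sigma$ from Case 2. Since $A$ is thin, some $y\in Y$ lies outside $A$. Both assertions are inherited through the move $(y,\sigma)$.

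Property (D) is clear if $G[U\cup R]$ is complete, since $0<e<|U|+|R|$. Otherwise $|U|\ge2$, and for every edge there is a legal move at a vertex outside that edge. In Cases 1 and 2, this is because three different vertices admit legal moves. In Case 3, no edge contains both $i$ and $j$. So (D) is inherited through (B). □

**Lemma 3.** *Let $ka\le d\le N-ka$. Then $Z(\Pi,d)$ contains the coordinate projection $\operatorname{diag}(\mathbf 1_T)$ for every set $T$ of $d$ vertices.*

**Proof.** The pair $(\Pi,d)$ is admissible. By (B), it suffices to reach $U=\emptyset$ through legal moves of the form $(j,\mathbf 1_T(j))$. We remove one part at a time.

Suppose that $U$ is a union of $h\ge1$ whole parts and that $(U,e)$ is admissible, where $e=|T\cap(U\cup R)|$. For the parts in $U$, put $x_i=|\Pi_i\cap T|$ and $y_i=|\Pi_i\setminus T|$. Then
$$\sum_i x_i\le ha+s_1,\qquad \sum_i y_i\le ha+s_0.$$
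So the inequality $x_i>a+s_1$ cannot hold for all these parts, and neither can $y_i>a+s_0$.

Nor can both kinds of inequality occur. If $x_i>a+s_1$ and $y_l>a+s_0$, where $i=l$ is allowed, then (3.2) gives
$$|\Pi_i\cup\Pi_l|>2a+s_0+s_1\ge|R|-2a+|\Pi_i\cup\Pi_l|,$$
which is false. Hence some part satisfies both $x_i\le a+s_1$ and $y_i\le a+s_0$.

By (3.2) we also have $s_0+s_1\ge|\Pi_i|-a$. Together these inequalities give
$$\min\{x_i,s_1\}+\min\{y_i,s_0\}\ge|\Pi_i|-a.$$
We can therefore delete $|\Pi_i|-a$ vertices of this part, with at most $s_1$ of them in $T$ and at most $s_0$ outside $T$. All these moves are legal. The remaining $a$ vertices are light and can be deleted as well. □

**Proof of Theorem 5.** By Lemma 3, no $d\times d$ principal minor vanishes identically on $Z(\Pi,d)$. By (D), neither does any entry corresponding to an edge. Since $Z(\Pi,d)$ is irreducible, the product of all these polynomials is not identically zero on it. By (A), the product is nonzero at some real point. That point is a generic projection with graph $G$. □

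### 3.2. Balanced partitions via critical edges

This section proves Theorem 6. Partitions into highly connected parts were studied by Thomassen [16] and Hajnal [17]. Here the parts must keep asymptotically all of their share of the connectivity.

Assigning vertices independently at random does not achieve this [18]. For example, two cliques of size $N/2$ joined by a perfect matching have connectivity $N/2$. A random part of size $N/k$ keeps only about $N/(2k^2)$ matching edges. We therefore first group the vertices into small sets that must stay together. The use of Theorem 1 to obtain a forest follows Cheriyan and Thurimella [19].

**Lemma 4.** *For $0<\delta\le1/2$ there is $\gamma>0$ such that the following holds. The vertices of any graph $G$ of order $N\ge2/\delta$ can be partitioned into sets of size at most $1/\delta$, called atoms, with this property. If $A,B$ are disjoint sets, each of size at most $\beta(G)$, joined by at most $\gamma N^2$ edges, none of which lies inside an atom, then*
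$$|A|+|B|\le\beta(G)+8\delta N.$$

**Proof.** Take $M$ from Theorem 2, and put $\gamma=\delta^3(1-\delta)^2/M^2$ and $\ell=\lfloor\kappa(G)-3\delta N\rfloor$. If $\ell<2$, then $\beta(G)\ge N-4\delta N$ and single vertices serve as atoms.

Assume $\ell\ge2$, and take $G'$ and $X_0,\dots,X_m$ from Theorem 2. All degrees in $G'$ exceed $\ell$. Let $F$ be a minimal set of edges of $G$ whose addition makes $G'$ an $\ell$-connected graph. Every edge of $F$ is critical in $G'+F$, so $F$ is a forest by Theorem 1.

There is a set $S$ of at most $\delta N$ vertices such that all components of $F-S$ have at most $1/\delta$ vertices. To find it, root the trees and repeatedly select a deepest vertex whose current subtree has more than $1/\delta$ vertices. Put that vertex in $S$ and detach its subtree. The atoms are the components of $F-S$, including isolated vertices, and the single vertices of $S$.

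Let $A,B$ be as in the statement. Delete from both sets the vertices of $X_0\cup S$. Also delete $A\cap X_i$ whenever its original size is at most $\delta|X_i|$, and do the same for $B$. At most $4\delta N$ vertices are deleted. Call the remaining sets $A'$ and $B'$.

No edge of $F$ joins $A'$ to $B'$, since such an edge would lie inside an atom. If an edge of $G'$ joined $A'\cap X_i$ to $B'\cap X_j$, then $i\ne j$ and the pair $(X_i,X_j)$ would have density greater than $2\delta$. By regularity, more than $\delta^3|X_i||X_j|\ge\gamma N^2$ edges would join $A$ to $B$, contrary to the hypothesis.

If $A'$ and $B'$ are both nonempty, their union is thus split in $G'+F$. Its size is then at most $N-\ell\le\beta(G)+3\delta N+1$. If one of them is empty, their union has size at most $\beta(G)$. Restoring the deleted vertices proves the lemma. □

The next lemma reduces the split sets to polynomially many cases. It uses the greedy fingerprint method of Kleitman and Winston [20].

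**Lemma 5.** *In the setting of Lemma 4, there is a family of at most $N^{2+1/\gamma}$ functions $\varphi$ on the atoms, each satisfying*
$$0\le\varphi(O)\le|O|,\qquad\sum_O\varphi(O)\le\beta(G)+8\delta N,$$
*such that every split set $K$ has, for one of these functions, $|K\cap O|\le\varphi(O)$ for all atoms $O$.*

**Proof.** Write $K=A\cup B$, where $A,B$ are disjoint and nonempty and no edge joins them. Choose $u_1\in A$ and $b\in B$, and put $B^*=\nu(u_1)$. While some $u\in A$ has more than $\gamma N$ neighbors in $B^*$, replace $B^*$ by $B^*\cap\nu(u)$. This stops after at most $1/\gamma$ replacements. Then let $A^*$ consist of the vertices of $\nu(b)$ with at most $\gamma N$ neighbors in $B^*$.

We have $A\subseteq A^*$ and $B\subseteq B^*$, and both $A^*$ and $B^*$ have size at most $\beta(G)$. The pair $(A^*,B^*)$ is determined by the chosen vertices, so at most $N^{2+1/\gamma}$ pairs arise.

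For such a pair, let $\varphi(O)$ be the maximum of $|A_O|+|B_O|$ over disjoint, possibly empty, sets $A_O\subseteq A^*\cap O$ and $B_O\subseteq B^*\cap O$ with no edge between them. Then $|K\cap O|\le\varphi(O)\le|O|$. Choose maximizing sets in every atom. The unions $\bigcup_OA_O$ and $\bigcup_OB_O$ satisfy the hypotheses of Lemma 4, which bounds $\sum_O\varphi(O)$. □

**Proof of Theorem 6.** Assume $\varepsilon\le1$ and put $\delta=\varepsilon/9$. For large $C_1$, the hypothesis on $k$ forces $N\ge2/\delta$. Assign each atom to one of the $k$ parts, uniformly and independently.

Let $\varphi$ be a function from Lemma 5, or the function $O\mapsto|O|$. The quantity $\sum_{O\subseteq\Pi_i}\varphi(O)$ is a sum of independent variables with values in $[0,1/\delta]$. Its mean is $k^{-1}\sum_O\varphi(O)$, and its variance is at most $N/(\delta k)$. By Bernstein's inequality, it differs from its mean by more than $\delta N/k$ with probability at most
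$$2\exp\Big(-\frac{\delta^3N}{3k}\Big)\le2N^{-C_1\delta^3/3}.$$
There are at most $k(N^{2+1/\gamma}+1)$ such events. For large $C_1$, some assignment avoids them all. Its parts have size within $\delta N/k$ of $N/k$, and every split set meets each part in at most $(\beta(G)+9\delta N)/k$ vertices. □

### 3.3. Similarity matrices and Parseval frames

Write $\mathrm{abs}(P)$ for the entrywise absolute value of $P$. In [1], the matrix $\mathrm{abs}(\mathrm{SIM}(\mathbf W))$ is raised to a power equal to the largest subspace dimension in order to obtain a similarity matrix. Proposition 1 shows that the square always suffices.

**Corollary 1.** *Let $\mathbf W$ consist of generic data from each of several independent subspaces. Then entry $(i,j)$ of $\mathrm{abs}(\mathrm{SIM}(\mathbf W))^2$ is nonzero exactly when $w_i$ and $w_j$ belong to the same subspace.*

**Proof.** The matrix $\mathrm{SIM}(\mathbf W)$ is block diagonal with positive diagonal entries. By Proposition 1, the graph of a block of order $n$ has minimum degree at least $n/2$. Any two nonadjacent vertices in it therefore have a common neighbor. □

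A family of vectors $v_i\in\mathbb R^d$ is a *Parseval frame* if $\sum_iv_iv_i^T=I$. It is in *general position* if any $d$ of the vectors are independent. Let $t(G,d)$ be the least $t$ for which there is a Parseval frame of $N+t$ vectors in general position in $\mathbb R^d$ whose first $N$ vectors have a Gram matrix with graph $G$.

**Corollary 2.** *Fix $\varepsilon>0$, let $N$ be sufficiently large, and suppose that $N-\kappa(G)+\varepsilon N\le d\le N$. Then*
$$\max\{d-\kappa(G),0\}\le t(G,d)\le\max\{d-\kappa(G),0\}+\lceil\varepsilon N\rceil.$$
*If also $d\le\kappa(G)-\varepsilon N$, then $t(G,d)=O_\varepsilon(\log N)$.*

**Proof.** The hypothesis implies that $G$ has an edge, so any such frame has more than $d$ vectors. A split set of $G$ is also split in the graph of the whole frame. Proposition 1 gives $\beta(G)\le N+t-d$, which is the lower bound.

For the upper bounds, add $t$ dominating vertices to $G$, which does not change $\beta$. Take $t=\max\{d-\kappa(G),0\}+\lceil\varepsilon N\rceil$ in the first case and $t=\lceil C\log(3N)\rceil$ in the second, where $C$ is the constant of Theorem 3 for $\varepsilon/3$. In both cases $N+t\le3N$ and
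$$\min\{d,N+t-d\}\ge\beta(G)+\varepsilon N.$$
Theorem 3 applies. □

When a partition without error is available, Theorem 5 gives an exact characterization with a bounded number of dominating vertices.

**Corollary 3.** *Let $\Gamma$ be a noncomplete graph on $n$ vertices with $\kappa(\Gamma)\ge n/2$. Form $G$ by replacing each vertex with an arbitrary graph on $k$ vertices, replacing each edge with a complete bipartite graph, and adding at least $4\beta(\Gamma)+3$ dominating vertices. If $G$ has $N$ vertices, then it is $d$-realizable if and only if $\kappa(G)\ge\max\{d,N-d\}$.*

**Proof.** Put $a=\beta(\Gamma)\ge2$. A split set of $G$ lies over a single vertex of $\Gamma$ or over a split set of $\Gamma$. Hence $\beta(G)=ka$. Let each $\Pi_i$ contain one vertex over each vertex of $\Gamma$. Theorem 5 gives sufficiency, and Proposition 1 gives necessity. □

## 4. Conclusion

The shape interaction matrix of $N$ generic points in dimension $d$ has a $\max\{d,N-d\}$-connected graph. Apart from $o(N)$ exceptional rows and columns, no other restriction holds. With a linear margin in the connectivity, $O(\log N)$ exceptional rows and columns suffice.

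The constants obtained here are very large because the proof uses the regularity lemma. It remains open whether (3.1) alone implies realizability for large $N$, with no dominating vertices.
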